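\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{remark}{Remark}

\newcommand{\LL}{\mathcal{L}}
\newcommand{\RR}{\mathbb{R}_{\ge 0}}
\newcommand{\one}{\mathbf{1}}

\title{The Taxed Price of Anarchy: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2021, Babaioff, Mundel and Nisan asked how well a tax can regulate the use of a public good when demand is unknown and the worst equilibrium is played. They showed that over all externalities whose marginal cost varies by a factor of at most $H$, the best possible guarantee is exactly $\sqrt H$. We give a shorter proof. The upper bound integrates one pointwise inequality, and the lower bound chains two inequalities so that the tax drops out. The proof exhibits a single externality function attaining $\sqrt H$, a value which the original construction only approaches. We derive the corresponding bound for ride sharing, and the impossibility result for trains, by substitution.
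\end{abstract}

\section{Introduction}

This paper revisits the worst case analysis of corrective taxes by Babaioff, Mundel and Nisan \cite{BMN}. Each member of a population either uses a public good, such as a road, and thereby harms everyone, or bears a private cost to avoid it. A planner who knows the harm, but not the private costs, announces a tax that depends on the level of use. She would like every resulting equilibrium to be nearly efficient.

\subsection{Public-Good Congestion Games}

Let $l(x)$ be the harm done when a fraction $x$ of the population uses the good. The \emph{taxed price of anarchy} $TPoA(l)$ is the ratio of equilibrium cost to optimal cost under the best tax, for the worst population and its worst equilibrium. For $H\ge1$, let $\LL_H$ consist of the externality functions whose left derivative on $(0,1]$ is positive and varies by a factor of at most $H$. The main result of \cite{BMN}, Theorems 3 and 4 there, is the following pair of statements.

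\medskip
\textbf{Theorem (``Upper Bound'')}: Every $l\in\LL_H$ has $TPoA(l)\le\sqrt H$, and the constant tax $\sqrt H\cdot\inf l'$ achieves this bound.

\medskip
\textbf{Theorem (``Lower Bound'')}: Some $l\in\LL_H$ has $TPoA(l)\ge\sqrt H$.
\medskip

The proof in \cite{BMN} is elementary, and consists of four separate estimates of a ratio of social costs. The upper bound splits according to which side of the equilibrium the optimum lies on. The lower bound splits according to whether the tax at a chosen point exceeds a threshold. We need neither split.

\begin{itemize}
\item \textbf{The optimum need not be located.} In any outcome, each agent contributes either her marginal harm or her private cost. In equilibrium she contributes at most $\sqrt H$ times the smaller of the two. Integrating gives the upper bound.
\item \textbf{The tax need not be examined.} If $l(0)=0$ and a tax $t$ guarantees the ratio $R$, then
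\[
\frac{l(x)}{x}\le R\,t(x)\le R^2\,\frac{l(y)}{y-x}\qquad(0<x<y\le1).
\]
The outer terms do not involve $t$, so the lower bound is read off from the average slopes of $l$.
\end{itemize}

The second point also closes a small gap. Theorem 4 of \cite{BMN} is stated for a single function, but its proof sends a parameter of that function to zero. What it establishes is therefore $\sup_{l\in\LL_H}TPoA(l)\ge\sqrt H$. We prove the statement for a single function. Appendix~\ref{app}, on which no theorem depends, shows that the functions used in \cite{BMN} stay strictly below $\sqrt H$.

\subsection{Ride Sharing Games}

Two transportation variants receive their own proofs in \cite{BMN}. In the first, the alternative to driving is a shared ride, which adds some load to the road and may be partly tolled. In the second it is a train, whose passengers escape congestion. Both become the basic game after a substitution. This recovers the tight bound $\sqrt H$ for shared rides, and the unboundedness of the taxed price of anarchy for trains with unrestricted latency functions.

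\medskip
After discussing earlier work, we set up the model in Section~\ref{sec:model}. Section~\ref{sec:bounds} contains the entire proof of the main result. Sections~\ref{sec:rs} and~\ref{sec:train} treat the two variants.

\subsection{Related Work}

Taxing an externality at its marginal cost goes back to Pigou \cite{Pigou}. The price of anarchy is due to Koutsoupias and Papadimitriou \cite{KP}, and Roughgarden and Tardos \cite{RT} bounded it for selfish routing. For taxes in congestion games see, e.g., \cite{CDR,PG}, and for tolls chosen without knowledge of the demand see \cite{CKS}.

The closest work is \cite{BMN}, which contains the only earlier proof of the two theorems that we know of. The model and the constant tax are theirs. So is the idea of testing a tax on two step-shaped populations whose height equals the tax at one point: Lemma~\ref{lem} uses these populations with different cut-off points.

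The remaining devices are familiar. Balancing two opposite errors at a geometric mean is how the ratio $\sqrt{M/m}$ arises in online search with prices in $[m,M]$; see El-Yaniv, Fiat, Karp and Turpin \cite{EFKT}. Bounding an optimum by the sum of each agent's cheapest option is routine in approximation algorithms. Our extremal function adapts the textbook construction, by alternating blocks of factorial length, of a set with no density.

\section{The Model}\label{sec:model}

We use the model of \cite{BMN}. The agents form the interval $[0,1]$. In state $x\in[0,1]$, the agents up to $x$ use the public good and the others use the alternative.

\begin{definition}[Public-Good Congestion Game $G(l,\alpha,t)$]
A game is given by three functions from $[0,1]$ to $\RR$:
\begin{itemize}
\item an \emph{externality function} $l$, continuous and non-decreasing, with a left derivative $l'$ on $(0,1]$;
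\item an \emph{individual cost function} $\alpha$, non-increasing, where $\alpha(z)$ is the cost of the alternative to agent $z$;
\item an arbitrary \emph{tax function} $t$, where $t(x)$ is charged to each user of the good in state $x$.
\end{itemize}
\end{definition}

Everyone suffers the externality, so an agent's choice depends only on her individual cost and the tax.

\begin{definition}[Equilibrium Point]
A state $x$ is an \emph{equilibrium} if $\alpha(z)\ge t(x)$ for all $z\le x$ and $\alpha(z)\le t(x)$ for all $z>x$.\footnote{One may drop the condition on the single agent $z=x$, as in the formulation with one-sided limits in \cite{BMN}. All proofs below are valid under either convention.}
\end{definition}

\begin{definition}[Social Cost $SC$]
The \emph{social cost} of state $x$ is $SC(x)=l(x)+\int_x^1\alpha(z)\,dz$.
\end{definition}

When $l'$ is bounded, $l$ is Lipschitz, and so
\begin{equation}\label{eq:sc}
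SC(x)=l(0)+\int_0^x l'(z)\,dz+\int_x^1\alpha(z)\,dz.
\end{equation}

\begin{definition}[Taxed Price of Anarchy $TPoA$]
A tax $t$ \emph{guarantees} $R\in[1,\infty)$ for $l$ if
\[
SC(x)\le R\cdot SC(y)
\]
for every $\alpha$, every equilibrium $x$ of $G(l,\alpha,t)$, and every state $y$. The infimum of the numbers $R$ that some tax guarantees is $TPoA(l)$, with $\inf\emptyset=\infty$. For a family $\LL$, put $TPoA(\LL)=\sup_{l\in\LL}TPoA(l)$.
\end{definition}

This is the quantity $\inf_t\sup_\alpha PoA(l,\alpha,t)$ of \cite{BMN} with the denominator cleared. It agrees with the conventions made there for games with no equilibrium or with optimal cost zero. Finally, for $H\ge1$, the family $\LL_H$ consists of the externality functions with $0<\sup l'\le H\cdot\inf l'$.

\section{Bounds on TPoA}\label{sec:bounds}

We begin with the upper bound.

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $H\ge1$ and $l\in\LL_H$. The constant tax $c=\sqrt H\cdot\inf l'$ guarantees $\sqrt H$. In particular, $TPoA(l)\le\sqrt H$.
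\end{theorem}

\begin{proof}
Put $r=\sqrt H$, so that $l'\le rc$ and $c\le rl'$ everywhere. If $x$ is an equilibrium for $\alpha$, then
\[
l'\le rc\le r\alpha\quad\text{on }(0,x),\qquad\qquad \alpha\le c\le rl'\quad\text{on }(x,1).
\]
Since $r\ge1$, both integrands in \eqref{eq:sc} are at most $r\min(l',\alpha)$. In any state $y$, both integrands are at least $\min(l',\alpha)$. Hence
\[
SC(x)\le l(0)+r\int_0^1\min\bigl(l'(z),\alpha(z)\bigr)\,dz\le r\cdot SC(y).\qedhere
\]
\end{proof}

The lower bound rests on the fact that a good tax can be neither too low nor too high.

\begin{lemma}\label{lem}
If $l(0)=0$ and $t$ guarantees $R$ for $l$, then for all $0<x<y\le1$,
\begin{equation}\label{eq:key}
\frac{l(x)}{x}\le R\,t(x)\le R^2\,\frac{l(y)}{y-x}.
\end{equation}
\end{lemma}

\begin{proof}
The state $x$ is an equilibrium both for $\alpha=t(x)\one_{[0,x]}$ and for $\alpha=t(x)\one_{[0,y]}$. For the first,
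\[
l(x)=SC(x)\le R\cdot SC(0)=R\,x\,t(x).
\]
For the second,
\[
(y-x)\,t(x)\le SC(x)\le R\cdot SC(y)=R\,l(y).\qedhere
\]
\end{proof}

\begin{theorem}[Lower Bound]\label{thm:lower}
For every $H\ge1$ there is an $l\in\LL_H$ with $TPoA(l)\ge\sqrt H$.
\end{theorem}

\begin{proof}
Put $x_n=1/n!$ for $n\ge1$. Let $l(x)$ be the integral over $(0,x]$ of the step function that, on $(x_{n+1},x_n]$, equals $H$ for odd $n$ and $1$ for even $n$. This step function is the left derivative of $l$, so $l\in\LL_H$. The interval $(x_{n+1},x_n]$ fills all but a fraction $1/(n+1)$ of $(0,x_n]$. Thus the average slope $l(x_n)/x_n$ tends to $H$ along odd $n$ and to $1$ along even $n$.

Suppose that some tax guarantees $R$. Letting $x\to0$ in \eqref{eq:key} along the odd-indexed points gives $H\le R^2\,l(y)/y$ for every $y\in(0,1]$. Letting $y\to0$ along the even-indexed points gives $H\le R^2$.
\end{proof}

This completes the proof of the main result: $TPoA(\LL_H)=\sqrt H$, and the supremum is attained.

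\begin{remark}[Unrestricted Externalities]
Letting $H\to\infty$ gives the qualitative theorem of \cite{BMN}, that the taxed price of anarchy is unbounded. In fact, $l(x)=\sqrt x$ already has $TPoA(l)=\infty$: take $y=1$ and let $x\to0$ in \eqref{eq:key}.
\end{remark}

\begin{remark}[Approximately Increasing $l'$]
The proof of Theorem~\ref{thm:upper} shows, for $r\ge1$, that any non-decreasing tax with $l'\le rt$ and $t\le rl'$ guarantees $r$. Indeed, an equilibrium $x$ then has $\alpha(z)\ge t(z)$ for $z<x$ and $\alpha(z)\le t(z)$ for $z>x$, so $t(z)$ can replace $c$. In particular, if $g\le l'\le\gamma g$ for a positive non-decreasing $g$, then $t=\sqrt\gamma\,g$ guarantees $\sqrt\gamma$. Theorem 2 of \cite{BMN} gives $\gamma$ under this hypothesis.
\end{remark}

\section{Ride Sharing Games}\label{sec:rs}

A ride sharing technology $\nu$ is a pair $\kappa,\tau\in[0,1)$. When a fraction $x$ of the population drives alone, the road carries the load $\lambda(x)=\kappa+(1-\kappa)x$. Everyone suffers the latency $l(\lambda(x))$, where $l$ is an externality function. In addition, a solo driver pays $t(\lambda(x))$, while an agent $z$ who shares a ride bears $\alpha(z)+\tau\,t(\lambda(x))$. The social cost is $l(\lambda(x))+\int_x^1\alpha(z)\,dz$. Equilibria and $TPoA_\nu$ are defined from these costs as before.

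\begin{theorem}[Ride Sharing; Theorems 7 and 8 of \cite{BMN}]
Fix $\nu$ and $H\ge1$. If $l'$ is positive and varies by a factor of at most $H$ on $(\kappa,1]$, then $TPoA_\nu(l)\le\sqrt H$. Equality holds for some such $l$.
\end{theorem}

\begin{proof}
Put $\tilde l=l\circ\lambda$ and $\tilde t=(1-\tau)\,t\circ\lambda$. The game has the same equilibria and social costs as $G(\tilde l,\alpha,\tilde t)$. Since $\lambda$ is an increasing affine bijection from $[0,1]$ to $[\kappa,1]$, every tax function arises as some $\tilde t$, and every externality function as some $\tilde l$ (take $t$ and $l$ constant on $[0,\kappa]$). Thus $TPoA_\nu(l)=TPoA(\tilde l)$. The hypothesis says exactly that $\tilde l\in\LL_H$, so Theorems~\ref{thm:upper} and~\ref{thm:lower} apply.
\end{proof}

\section{Externality on Drivers Only (Train)}\label{sec:train}

In the train model a driver bears $l(x)+t(x)$, while an agent $z$ on the train bears only $\alpha(z)$. The social cost is $x\,l(x)+\int_x^1\alpha(z)\,dz$. Theorem 9 of \cite{BMN} states that the taxed price of anarchy is unbounded in this model. One latency function suffices to show this.

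\begin{theorem}[Train]
In the train model, $l(x)=\sqrt{\max(x-\frac12,0)}$ has infinite taxed price of anarchy.
\end{theorem}

\begin{proof}
The game has the same equilibria and social costs as $G(\tilde l,\alpha,\tilde t)$, where $\tilde l(x)=x\,l(x)$ and $\tilde t=l+t$. Suppose that $\tilde t$ guarantees $R$ for $\tilde l$, and let $\frac12<x<1$. For $\alpha=\tilde t(x)\one_{[0,x]}$, comparing the equilibrium $x$ with the state $\frac12$ gives $\tilde l(x)\le R\,(x-\frac12)\,\tilde t(x)$. Together with the second inequality of \eqref{eq:key} at $y=1$, this yields
\[
\frac{x}{\sqrt{x-1/2}}\le R\,\tilde t(x)\le R^2\,\frac{\tilde l(1)}{1-x},
\]
which fails as $x$ decreases to $\frac12$.
\end{proof}

\appendix
\section{The Functions Attaining the Bound}\label{app}

The function in Theorem~\ref{thm:lower} changes slope infinitely often near $0$. We show here that oscillation is unavoidable when $H>1$. In particular, no function in $\LL_H$ that is linear near $0$, as the two-slope functions of \cite{BMN} are, attains $\sqrt H$. Scaling $l$, $\alpha$ and $t$ together changes nothing, so we normalize $\inf l'=1$.

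\begin{lemma}
Let $H>1$ and let $l\in\LL_H$ have $\inf l'=1$. Then $TPoA(l)=\sqrt H$ if and only if
\[
\liminf_{x\to0}\frac{l(x)}{x}=1\qquad\text{and}\qquad\limsup_{x\to0}\frac{l(x)}{x}=H.
\]
\end{lemma}

\begin{proof}
The two conditions force $l(0)=0$, and they are all that the second paragraph of the proof of Theorem~\ref{thm:lower} uses. With Theorem~\ref{thm:upper}, this proves that they are sufficient.

For necessity, consider a constant tax $c\in(1,H)$. It guarantees $R\ge1$ provided that for all $0\le u<v\le1$, writing $d=v-u$,
\[
\text{(A)}\quad l(u)+cd\le R\,l(v),\qquad\qquad\text{(B)}\quad l(v)\le R\,\bigl(l(u)+cd\bigr).
\]
Indeed, if $u$ is an equilibrium, then $\alpha\le c$ on $(u,v)$ and (A) gives $SC(u)\le R\cdot SC(v)$. If $v$ is an equilibrium, then $\alpha\ge c$ on $(u,v)$ and (B) gives $SC(v)\le R\cdot SC(u)$. Since $d\le l(v)-l(u)\le Hd$, (A) always holds with $R=c$, and (B) with $R=H/c$. If the two conditions of the lemma do not both hold, then, as $x\le l(x)-l(0)\le Hx$, one of the following cases occurs.

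\paragraph{First Case: $\liminf_{x\to0}l(x)/x>1$.}
We have $l(x)-x\ge\delta x$ on some interval $(0,\eta]$, with $\delta>0$. Since $l(x)-x$ is non-decreasing, $l(x)\ge ax$ on all of $[0,1]$, where $a=1+\delta\eta>1$. Then $d\le v\le l(v)/a$, and
\[
l(u)+cd\le l(v)+(c-1)d\le\Bigl(1+\frac{c-1}{a}\Bigr)l(v).
\]
For $c$ slightly above $\sqrt H$, both $1+(c-1)/a$ and $H/c$ are below $\sqrt H$. Hence $TPoA(l)<\sqrt H$.

\paragraph{Second Case: $\limsup_{x\to0}l(x)/x<H$.}
Since $Hx-l(x)$ is non-decreasing, the same reasoning gives $l(x)\le bx$ on $[0,1]$ for some $b\in[1,H)$. Write $c=\theta H+(1-\theta)$ with $0<\theta<1$. Averaging $l(u)+Hd\ge l(v)$ and $l(u)+d\ge v\ge l(v)/b$ with weights $\theta$ and $1-\theta$ gives
\[
l(u)+cd\ge\Bigl(\theta+\frac{1-\theta}{b}\Bigr)l(v).
\]
The coefficient is continuous in $c$ and strictly exceeds $c/H$, which equals $1/\sqrt H$ at $c=\sqrt H$. So for $c$ slightly below $\sqrt H$, both (A) and (B) hold with some $R<\sqrt H$. Again $TPoA(l)<\sqrt H$.
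\end{proof}

\end{document}
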